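# Ghost selection: Which bottlenecks gradient flow builds in recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) can delay a response by passing slowly through a *ghost*, the remnant of a saddle-node bifurcation. The theory of how such delays are learned, including the $T^{-4}$ scaling of the critical learning rate with the delay $T$, assumes that training produces one ghost with a quadratic profile. Flatter ghosts and chains of ghosts produce the same delays, so we ask which of these training selects. We study gradient flow with a hard output threshold, initialized at a network that responds too early, as $T\to\infty$. For rank-one tanh RNNs started at rest on the delayed-activation task, with all weights trained, we prove that almost every such initialization builds exactly one bottleneck. It is either a quadratic ghost, which obeys the $T^{-4}$ law with an explicit constant, or a stall at the initial state or the threshold, whose critical learning rate is exponentially small. For any rank and any smooth activation, we prove that if the weights converge to a finite chain of transversally stable ghosts, then almost surely the chain is a single quadratic ghost. A second cue changes the answer. For every $k$, sufficiently wide rank-one RNNs have an open set of initial weights from which training on delayed discrimination of two instantaneous cues builds $k$ ghosts in series. These share the delay approximately in proportion to the cube roots of explicit interference coefficients.

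## I. Introduction

Recurrent networks that learn to wait often do so by developing slow regions in their state space [1], and the bifurcations near these regions have long been tied to sudden changes in the loss [2,3]. Dinc *et al.* [4] made this picture quantitative. They reduced the dynamics near a ghost to $\dot\kappa=r+\kappa^2$ and trained $r$ to produce a delay $T$. They found a critical learning rate of order $T^{-4}$, above which one update throws the solution into a region of zero gradient.

That analysis begins once a single quadratic ghost is in place. Subsequent theory also takes the mechanism as given. Kurtkaya *et al.* [5] compare the critical rates of a prescribed ghost and a prescribed limit cycle. Hazelden and Shea-Brown [6] describe learning and subtask interference near a given codimension-one bifurcation. Koch and collaborators [7,8] construct and detect chains of ghosts, which they call ghost channels. To our knowledge, no earlier result determines how many ghosts training creates, or of what shape.

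The answer matters for learning. The flatter bottleneck $\dot\kappa=r+\kappa^4$ has a critical rate of order $T^{-8/3}$, and $k$ independently tuned ghosts in series tolerate a rate $k^5$ times larger than one ghost does. These alternatives have higher codimension, but that alone does not rule them out. Training is steered by the bottleneck it is creating, and the limits of gradient methods are often highly nongeneric [9].

In this work, we show that the outcome depends on the task. With one cue, bottlenecks compete and one wins. With two cues, interference can drive arbitrarily many of them toward bifurcation together.

Section II sets up the problem and proves a selection principle for gradient flow. Section III treats rank-one RNNs. It classifies the outcome of one-cue training for almost every initialization that responds at all (Theorem 1), and finds open sets of initializations that learn ghost chains under two cues (Theorem 2). Section IV extends the one-cue result to all ranks, provided that training converges to a chain of transversally stable ghosts (Theorem 3). Section V discusses the mechanism and its scope.

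## II. Ghost selection

**A note on notation:** Network time is $t$, in units of the neuronal decay time, and training time is $s$. The symbols $\nabla$ and $\Delta$ act on the weights $\theta\in\mathbb R^P$. Positive constants $c,C$ may change from line to line. A set of weights is *thin* if its $(P-1)$-dimensional Hausdorff measure is zero. For example, submanifolds of codimension two are thin.

### A. Setting up the task and the learning path

As in [4], a rank-$K$ RNN with $N$ neurons has the latent dynamics

$$\dot\kappa=f(\kappa;\theta)=-\kappa+V\phi(M\kappa+b),\qquad\kappa\in\mathbb R^K. \tag{1}$$

Here $M\in\mathbb R^{N\times K}$, $V\in\mathbb R^{K\times N}$, and $b\in\mathbb R^N$ are all trained, and $\phi$ is a $C^\infty$ activation applied entrywise. A full-rank RNN is the case $K=N$ with $V=I$ held fixed.

In the delayed-activation task, the network starts at $\kappa(0)=0$. Its output switches from zero to one, and stays there, when a fixed readout $w^\top\kappa$ first reaches $1$. Let $D(\theta)\in(0,\infty]$ be the time of this switch. We call $\theta$ *responsive* if $D(\theta)<\infty$ and the crossing is transversal. The responsive weights form an open set on which $D$ is smooth.

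The target output switches at time $T$. The squared error over $[0,2T]$, divided by $T$, is

$$\mathcal L(\theta)=\min\{|D(\theta)-T|,\,T\}/T.$$

This is the infinite-confidence loss of [4], and $\{D\ge2T\}$ is its no-learning zone. While the response is too early, gradient flow on $\mathcal L$ is, up to a constant rescaling of time,

$$d\theta/ds=\nabla D(\theta). \tag{2}$$

The target only determines where this flow stops.

**Definition (Learning path).** A *learning path* is a maximal solution of Eq. (2) in the responsive set. We write $\theta_T$ for its point with $D=T$, which is the solution learned for the target $T$. The path *lands* at $\theta_\infty$ if $D\to\infty$ along it and $\theta_T\to\theta_\infty$.

Following [4], the critical learning rate is the smallest rate at which one step from the solution, using the gradient on its early side, reaches the no-learning zone:

$$\alpha^*(T)=\inf\{\alpha>0:\ D(\theta_T+\alpha\nabla D(\theta_T)/T)\ge2T\}. \tag{3}$$

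### B. Closed ghosts and their reduction to one dimension

As the delay diverges, a ghost closes into a fixed point.

**Definition (Closed ghost).** A *closed ghost* is a fixed point with the following two properties:

1. Its Jacobian has a simple zero eigenvalue, and all other eigenvalues have negative real parts.
2. The flow on its center manifold, suitably oriented, is $\dot z=g(z)$ with $g(z)>0$ for small $z\ne0$.

It is *quadratic* if $g''(0)>0$.

We use the standard reduction theorem [10, Chap. 5]. Near a fixed point with property 1 at $\theta=\theta^*$, there are state coordinates $(z,y)\in\mathbb R\times\mathbb R^{K-1}$ in which

$$\dot z=g(z,\theta),\qquad\dot y=A(z,y,\theta)\,y. \tag{4}$$

The eigenvalues of $A(0,0,\theta^*)$ have negative real parts, and the coordinates have any prescribed finite smoothness jointly in $(\kappa,\theta)$. We take $g$ and $A$ to be $C^4$. For $K=1$, simply put $z=\kappa$ and $g=f$. A *fold* is a fixed point $(z,0)$ with $g=g_z=0$.

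**Lemma 1.** *Consider finitely many disjoint charts of the form (4). At every fold, $\nabla g\ne0$. The weights that have a fold with $g_{zz}=0$, or two distinct folds, form a thin set.*

*Proof.* Let $p$ be a fold with Jacobian $J$, and let $\ell^\top=\partial z/\partial\kappa$ at $p$. Differentiating the identity $g(z(\kappa,\theta),\theta)=(\partial z/\partial\kappa)f$ at $p$ gives $\ell^\top J=0$ and $\nabla g=\ell^\top\partial_\theta f$. Hence

$$(\nabla_Mg,\nabla_bg)=(ap^\top,a),\qquad a=\operatorname{diag}(\phi'(Mp+b))V^\top\ell. \tag{5}$$

Since $a^\top M=\ell^\top(J+I)=\ell^\top$, we have $a\neq0$. Two vectors of the form (5) can be parallel only if they have the same $p$. A fold with $g_{zz}\neq0$ persists on a hypersurface of weights with normal $\nabla g$. Thus weights with two such folds lie in countably many submanifolds of codimension two.

Next, vary the weights by

$$M_\epsilon=(1+\epsilon)M,\qquad b_\epsilon=b-\epsilon Mp. \tag{6}$$

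The point $p$ remains fixed and its Jacobian becomes $\epsilon I+(1+\epsilon)J$. The zero eigenvalue moves to $\epsilon$, so $g=0$ and $g_z=\epsilon$ along this variation. Together with $\nabla g\ne0$, this shows that $(z,\theta)\mapsto(g,g_z)$ is a submersion at folds.

The folds therefore form a $(P-1)$-dimensional manifold in $(z,\theta)$-space. Where $g_{zz}=0$, the vector $\partial_z$ is tangent to this manifold, so its projection to $\theta$ has zero Jacobian. By the area formula, the image of these points is thin. ∎

### C. Derivation of the critical learning rate near one ghost

Consider the passage time

$$d(\theta)=\int_{z_0(\theta)}^{z_1}\frac{dz}{g(z,\theta)},$$

where $z_0$ is $C^2$. Suppose that $g(\cdot,\theta^*)$ is positive on $[z_0(\theta^*),z_1]$ except at one fold $z^*<z_1$, where $g_{zz}>0$. For nearby $\theta$, the function $g$ has a local minimum at a point $\hat z(\theta)$ near $z^*$, with value $\gamma(\theta)$ and second derivative $2\beta(\theta)$.

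The scale parameter of [4] is $r=\beta\gamma$. We write $e=\nabla r(\theta^*)=\beta\nabla g(z^*,\theta^*)$, which is nonzero by Lemma 1. Set $\chi=1$ if $z_0(\theta^*)<z^*$, and $\chi=1/2$ if $z_0(\theta^*)=z^*$.

**Lemma 2.** *Let $\theta\to\theta^*$ with $r>0$. If $\chi=1/2$, assume also that $|\theta-\theta^*|=O(r)$. Then*

$$d=\frac{\chi\pi}{\sqrt r}(1+o(1)),\qquad\nabla d=-\frac{d}{2r}(e+o(1)). \tag{7}$$

*Proof.* We have $g\ge c(\gamma+(z-\hat z)^2)$. Substitute $z-\hat z=\sqrt{\gamma/\beta}\,u$. The lower limit tends to $-\infty$ if $\chi=1$, and is $O(\sqrt r)$ if $\chi=1/2$. Dominated convergence gives the first formula and $\int g^{-2}dz\sim d/(2\gamma)$.

Now $\nabla d=-\int g^{-2}\nabla g\,dz-\nabla z_0/g(z_0)$. The weight $g^{-2}$ concentrates at $z^*$, and the last term is $O(1/\gamma)=o(d/\gamma)$. ∎

**Lemma 3.** *Suppose a learning path lands at $\theta^*$, and near $\theta^*$ the delay $D$ is $d$ plus a $C^1$ function. Then*

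$$\lim_{T\to\infty}T^4\alpha^*(T)=\frac{3(\chi\pi)^4}{2|e|^2}. \tag{8}$$

*Proof.* Write $d=\int_0^1du/F$, where

$$F(u,\theta)=\frac{g(z_0+u(z_1-z_0),\theta)}{z_1-z_0}. \tag{9}$$

Then $\nabla d=-\int F^{-2}\nabla F\,du$. Along the path, $\int F^{-2}du\ge d^2\to\infty$, and this weight concentrates at the only zero of $F(\cdot,\theta^*)$. There $\nabla F$ is a positive multiple of $e$, because $g=g_z=0$.

The direction of the path thus tends to $-e/|e|$, and $r$ decreases to zero at the rate $|e|+o(1)$ per unit length. Consequently $r_T:=r(\theta_T)>0$ and $|\theta_T-\theta^*|=O(r_T)$. Lemma 2 now applies and gives $r_T\sim(\chi\pi/T)^2$.

Take $\alpha=2hr_T^2/|e|^2$ in Eq. (3), with $0\le h\le7/8$. By Eq. (7), the step has length $O(r_T)$ and changes $r$ to $r_T(1-h+o(1))$. The new delay is $T(1-h)^{-1/2}(1+o(1))$, uniformly in $h$. It first reaches $2T$ at $h=3/4+o(1)$. ∎

The canonical model of [4] has $\chi=1/2$ and $|e|=1$, and Eq. (8) returns its constant $3\pi^4/32$.

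### D. Competition between bottlenecks

For intuition, take $k$ ghosts with independent parameters, so that $D=\sum_j\pi/\sqrt{r_j}$. At the solution with equal $r_j$, Eq. (3) gives $\frac32\pi^4k^5T^{-4}$. Training almost never finds this solution, since Eq. (2) conserves every difference $r_i^{5/2}-r_j^{5/2}$. Only the initially smallest $r_j$ tends to zero.

In a network, bottlenecks share weights, move, and change shape. The following principle replaces the conservation law.

**Proposition (Selection principle).** *Let $U$ be an open ball of weights and $S$ a finite disjoint union of compact intervals. Let $F$ be $C^2$ on $S\times\bar U$, with $\nabla F\ne0$ wherever $F=0$. Suppose that $\theta\in U$ is responsive exactly when $F(\cdot,\theta)>0$, and that in this case*

$$D(\theta)=\int_S\frac{du}{F(u,\theta)}.$$

*Then, for every thin set $Z\subset U$, the initial weights whose learning paths land in $Z$ have Lebesgue measure zero.*

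*Proof.* Put $Q=\int_SF^{-2}du$.

*Step 1: $\int Q\,ds$ is finite along almost every path.* By compactness, $|\nabla F|\ge c$ wherever $F$ is small. Therefore

$$\Delta D=\int_S\left(\frac{2|\nabla F|^2}{F^3}-\frac{\Delta F}{F^2}\right)du\ge c\int_SF^{-3}du-C.$$

Hölder's inequality gives $\int F^{-3}du\ge cQ^{3/2}$ and $Q\ge cD^2$. So for every sufficiently large integer $L$,

$$\Delta D\ge cQ^{3/2}\quad\text{wherever }D\ge L. \tag{10}$$

Let $\Sigma_L$ be the hypersurface $\{\theta\in U:D=L,\ \nabla D\ne0\}$. Follow the path from each $\xi\in\Sigma_L$ for as long as it exists and remains in $U$. The map $(\xi,s)\mapsto\theta(s)$ is injective, because $D$ increases strictly along paths. By Liouville's formula, its Jacobian is $|\nabla D(\xi)|\,\omega(s)$, where

$$\omega(s)=\exp\int_0^s\Delta D(\theta(s'))\,ds'.$$

Since $U$ has finite volume, $\int\omega\,ds<\infty$ for almost every $\xi\in\Sigma_L$.

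Considering the cases $Q\le\omega$ and $Q>\omega$ shows that $Q\le\omega+Q^{3/2}\omega^{-1/2}$. By Eq. (10), the last term is at most $C\omega^{-3/2}\,d\omega/ds$, whose integral is at most $2C$. Hence

$$H(\xi):=\int Q\,ds<\infty\quad\text{for almost every }\xi\in\Sigma_L.$$

*Step 2: paths with finite $H$ cannot merge.* For responsive $\theta,\theta'\in U$, convexity of $1/x$ and Taylor's formula for $F$ give

$$\begin{aligned}D(\theta')&\ge D(\theta)-\int_S\frac{F(u,\theta')-F(u,\theta)}{F(u,\theta)^2}\,du\\&\ge D(\theta)+\nabla D(\theta)\cdot(\theta'-\theta)-CQ(\theta)|\theta'-\theta|^2.\end{aligned}$$

If the two delays are equal, it follows that

$$\nabla D(\theta)\cdot(\theta-\theta')\ge-CQ(\theta)|\theta-\theta'|^2. \tag{11}$$

Take two paths from $\xi,\xi'\in\Sigma_L$ that remain in $U$ and land. Parametrize both by their delay $T$. Applying Eq. (11) at each of them gives

$$\frac{d}{dT}\log|\theta_T-\theta'_T|\ge-C\left(Q(\theta_T)\frac{ds}{dT}+Q(\theta'_T)\frac{ds'}{dT}\right).$$

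After integration,

$$|\xi-\xi'|\le\exp[C(H(\xi)+H(\xi'))]\,|\theta_\infty-\theta'_\infty|. \tag{12}$$

*Step 3: conclusion.* For each integer $i$, consider the $\xi\in\Sigma_L$ with $H(\xi)\le i$ whose paths remain in $U$ and land in $Z$. By Eq. (12), they form a Lipschitz image of a subset of $Z$, and hence a thin set. By Step 1, the set remains thin when the restriction on $H$ is dropped.

Every path that lands in $Z$ eventually remains in $U$, so it passes through one of these thin sets for some integer $L$. Under the smooth backward flow, a thin subset of $\Sigma_L$ sweeps out a set of measure zero. ∎

## III. Ghost selection in rank-one RNNs

In this section, $w=1$ and

$$f(\kappa;\theta)=-\kappa+\sum_{i=1}^Nn_i\tanh(m_i\kappa+b_i),\qquad\theta=(m,n,b).$$

### A. One cue builds one bottleneck

In the delayed-activation task, the weights are responsive exactly when $f>0$ on $[0,1]$, and then $D=\int_0^1d\kappa/f$.

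**Theorem 1.** *Every learning path of a rank-one tanh RNN lands. For almost every responsive initialization, $f(\cdot;\theta_\infty)$ has exactly one zero $p$ in $[0,1]$, and one of the following holds.*

1. *(Ghost.) The point $p$ is interior, $f''(p)>0$, and*
$$T^4\alpha^*(T)\to\frac{3\pi^4}{2|\nabla r(\theta_\infty)|^2}.$$
2. *(Stall.) The point $p$ is $0$ or $1$, $\lambda=|f'(p)|>0$, and*
$$T^{-1}\log\alpha^*(T)\to-2\lambda.$$

*For $N\ge2$, each outcome occurs on a nonempty open set of initial weights.*

*Proof. Landing.* Put $Q=\int_0^1f^{-2}d\kappa$ and $Q_1=\int_0^1\kappa f^{-2}d\kappa$. Since $n\cdot\nabla_nf=f+\kappa$,

$$\frac12\frac{d|n|^2}{ds}=-D-Q_1.$$

As $D$ is nondecreasing, the path exists for a finite time. Moreover, $n$ is bounded and $\int Q_1ds<\infty$. The estimate $|dm/ds|\le|n|Q_1$ then bounds $m$. It follows that $|\nabla f(\kappa)|\le C$ and $|\nabla f(\kappa)-\nabla f(0)|\le C\kappa$, regardless of $b$.

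Because $f(1)>0$, some $|n_i|$ exceeds $1/N$. Hence

$$|\nabla f(0)|^2\ge\tanh^2b_i+N^{-2}\operatorname{sech}^4b_i\ge c,$$

and so

$$\frac{df(0)}{ds}=-\int_0^1\frac{\nabla f(0)\cdot\nabla f(\kappa)}{f(\kappa)^2}\,d\kappa\le-cQ+CQ_1.$$

Since $f(0)$ remains positive, $\int Q\,ds<\infty$. As $|\nabla D|\le CQ$, the path has finite length and converges to some $\theta_\infty$. By maximality, $\theta_\infty$ is not responsive. Thus $f(\cdot;\theta_\infty)\ge0$ has a zero, and Fatou's lemma gives $D\to\infty$. Also $n\ne0$ at $\theta_\infty$, since $f(1)\ge0$.

*Selection.* When $n\ne0$, the $(m,b)$-component of $\nabla f(\kappa)$ is $(a\kappa,a)$, where $a_i=n_i\operatorname{sech}^2(m_i\kappa+b_i)$ and $a\ne0$. The gradients at any two distinct points are therefore independent.

Interior zeros of a nonnegative $f$ are folds. By Lemma 1, weights with two of them, or with a nonquadratic one, form a thin set. By independence, an endpoint zero together with a quadratic fold elsewhere, or with a zero at the other endpoint, has codimension two. By Eq. (6), so does an endpoint at which $f=f'=0$.

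Apply the selection principle with $F=f$ on countably many balls that cover $\{n\ne0\}$ and whose closures lie in it. Almost every path avoids these thin sets, which leaves the two stated geometries.

*Learning rates.* For a ghost, apply Lemma 3 with $\chi=1$. For a stall, put $\gamma(\theta)=f(p;\theta)$. Near $(p,\theta_\infty)$ we have $f=\gamma+(\lambda+o(1))|\kappa-p|$, so

$$D\sim\lambda^{-1}\log(1/\gamma),\qquad\nabla D=-\frac{\nabla\gamma+o(1)}{\lambda\gamma}.$$

A step from $\theta_T$ with $\alpha=h\lambda T\gamma^2/|\nabla\gamma|^2$ multiplies $\gamma$ by $1-h+o(1)$. For $h\le1/2$, the delay remains $T(1+o(1))$. For $h=2$, it becomes infinite. Thus $\alpha^*$ is of order $T\gamma(\theta_T)^2=\exp(-2\lambda T+o(T))$.

*Open sets.* A neuron with $m_i=0$ supplies any constant. So $f=1-\kappa$ is a stall. Likewise, $f=c_0-\kappa+\tanh(10\kappa-5)$ has a single interior quadratic zero when $c_0$ is chosen to make its minimum on $[0,1]$ zero.

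Near either example, $|\nabla D|\ge cQ\ge cD^2$. A path starting with delay $D_0$ therefore has length at most $1/(cD_0)$ there. All responsive weights sufficiently close to the example thus land close to it, where only a zero of the same type is possible. ∎

The $T^{-4}$ law therefore survives when the position and curvature of the ghost are learned. Its constant is $16/|\nabla r|^2$ times the canonical one, because starting at the center of the ghost has probability zero. The stall is an outcome that the canonical model does not contain.

### B. Ghost chains in a working memory task

We now turn to delayed cue discrimination with instantaneous cues. A Go or NoGo cue sets $\kappa(0)=\pm\kappa_0$, where $0<\kappa_0<1$. The output is $+1$ for $\kappa\ge1$, $-1$ for $\kappa\le-1$, and zero otherwise. It should report the cue after time $T$. With the outward speed $v=\operatorname{sgn}(\kappa)f$, the two delays are

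$$D_+=\int_{\kappa_0}^1\frac{d\kappa}{v},\qquad D_-=\int_{-1}^{-\kappa_0}\frac{d\kappa}{v}.$$

For $D_\pm<2T$, the loss is proportional to $|D_+-T|+|D_--T|$. Its gradient flow, in the sense of Filippov [11], is

$$\frac{d\theta}{ds}=\lambda_+\nabla D_++\lambda_-\nabla D_-,\qquad\lambda_\pm=\operatorname{sgn}(T-D_\pm), \tag{13}$$

where $\lambda_\pm$ may take any value in $[-1,1]$ when $D_\pm=T$. Solutions exist and can be continued while they remain in a compact set on which both delays are finite.

**Assumption (Interference at $\theta^*$).** The speed $v(\cdot;\theta^*)$ is positive on both intervals, except at $k$ interior quadratic zeros on the Go side and one on the NoGo side. Call their scale parameters $r_1,\dots,r_k$ and $r_0$, and put $e_j=\nabla r_j(\theta^*)$. We assume that:

1. The vectors $e_0,\dots,e_k$ are linearly independent.
2. The orthogonal projection of $e_0$ onto the span of $e_1,\dots,e_k$ is $\bar e=\sum_{j=1}^k\mu_je_j$, with every $\mu_j>0$.
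3. The smallest singular value $\sigma$ of the matrix $(e_1,\dots,e_k)$ satisfies $\sigma>k^3|e_0|$.

The *interference coefficients* $\mu_j$ measure how strongly slowing the NoGo response presses on each Go bottleneck. Condition 3 says that the Go timing is the more sensitive of the two.

**Theorem 2.** *For every $k\ge1$ and all sufficiently large $N$, some rank-one tanh RNN satisfies the interference assumption. Given any such $\theta^*$ and any $\eta>0$, there is a nonempty open set $\mathcal O$ of initial weights, independent of $T$, with the following properties.*

*(a) From each point of $\mathcal O$ and for all sufficiently large $T$, the flow (13) reaches zero loss in finite time. The Go trajectory then passes $k$ ghosts, whose dwell times $d_j=\pi/\sqrt{r_j}$ satisfy*

$$\left|\frac{d_j}{T}-x_j^*\right|<\eta,\qquad x_j^*=\frac{\mu_j^{1/3}}{\sum_{i=1}^k\mu_i^{1/3}}. \tag{14}$$

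*(b) From almost every point of $\mathcal O$, training on the Go cue alone leaves all but one of $d_1,\dots,d_k$ bounded as $T\to\infty$.*

*Proof.* The Appendix constructs $\theta^*$. We work in a small ball $U$ around it, in the region where all $r_j>0$, and put $d_0=\pi/\sqrt{r_0}$. Here $o(1)$ denotes a quantity that is uniformly small when $U$ is small, independently of $T$. Lemma 2 gives

$$\begin{aligned}D_+&=(1+o(1))\sum_{j\ge1}d_j,&\nabla D_+&=-\frac1{2\pi^2}\sum_{j\ge1}d_j^3(e_j+o(1)),\\D_-&=(1+o(1))\,d_0,&\nabla D_-&=-\frac{d_0^3}{2\pi^2}(e_0+o(1)).\end{aligned} \tag{15}$$

Define

$$\mathcal O=\{\theta:\ |\theta-\theta^*|<C_0\rho,\ \ \rho<r_0<2\rho,\ \ 0<r_j<\zeta\rho\text{ for }j\ge1\}.$$

By condition 1, this set is nonempty for a fixed $C_0$, all $\zeta\in(0,1)$, and all small $\rho$. We choose $U$ first, then $\zeta$, then $\rho$, each sufficiently small. The constants below do not depend on $\zeta$, $\rho$, or $T$.

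*First phase: both responses are early.* The flow ascends $D_++D_-$. By condition 1 and Eq. (15),

$$|\nabla(D_++D_-)|\ge c(D_++D_-)^3.$$

Initially $D_+\ge c(\zeta\rho)^{-1/2}$, so this phase has length at most $C\zeta\rho$. Throughout it, $r_0\in[\rho/2,3\rho]$ and $r_j\le C\zeta\rho$ for $j\ge1$. For large $T$, it therefore ends in finite time with $D_+=T$ and $D_-<T$.

*Second phase: the Go timing is held fixed.* When $D_+=T$ and $D_-\le T$, some $d_j$ with $j\geq 1$ is at least $(1-o(1))T/k$. Condition 3 then gives $|\nabla D_+|>|\nabla D_-|$. Near such a point, Eq. (13) decreases $|D_+-T|$ whenever it is nonzero. So $D_+$ remains equal to $T$, and the velocity is the projection of $\nabla D_-$ orthogonal to $\nabla D_+$.

For $j\ge1$, let $x_j=d_j/\sum_{i\ge1}d_i$. Put $q=\sum_{j\ge1}x_j^3e_j$, and let $\psi(x)$ be the angle between $q$ and $\bar e$. After absorbing the positive factor $d_0^3/(2\pi^2)$ into training time,

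$$\frac{d\theta}{ds}=-e_0+\frac{e_0\cdot q}{|q|^2}\,q+o(1).$$

For $\Lambda=\sum_{j\ge1}\mu_jr_j$, this yields

$$\frac{d\Lambda}{ds}=-|\bar e|^2\sin^2\psi+o(1),\qquad\frac{dr_0}{ds}\le-|e_0-\bar e|^2+o(1). \tag{16}$$

The velocity is bounded and $e_0\ne\bar e$. Hence $D_-$ reaches $T$ after a rescaled time between $c\rho$ and $C\rho$, and the weights remain in $U$. The original training time is also finite, and the loss is then zero.

*The shares.* During the second phase,

$$\Lambda=(1+o(1))\frac{\pi^2}{T^2}E(x),\qquad E(x)=\sum_{j=1}^k\frac{\mu_j}{x_j^2}.$$

On the simplex $\sum x_j=1$, the strictly convex function $E$ has its unique minimum $E^*$ at $x^*$. By conditions 1 and 2, $x^*$ is also the only zero of the continuous function $\sin\psi$ on the closed simplex.

Fix $\epsilon>0$, before choosing $U$, so that $E(x)\le(1+3\epsilon)E^*$ implies $|x-x^*|<\eta/2$. Set $\Lambda_T=(1+2\epsilon)\pi^2E^*/T^2$. Whenever $\Lambda\ge\Lambda_T$, we have $E(x)\ge(1+\epsilon)E^*$. Then $\sin^2\psi$ is bounded below, and Eq. (16) gives $d\Lambda/ds\le-c$.

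The phase begins with $\Lambda\le C\zeta\rho$. So $\Lambda\le\Lambda_T$ holds after a time $C\zeta\rho$ and for the rest of the phase. For small $\zeta$, this happens before the phase ends. At its end $E(x)\le(1+3\epsilon)E^*$, and $d_j/T=x_j(1+o(1))$ proves (a).

For (b), the bound $|\nabla D_+|\ge cD_+^3$ shows that the learning path of $D_+$ lands in $U$. The set where two of $r_1,\dots,r_k$ vanish has codimension two. By the selection principle, almost every path avoids it. ∎

## IV. Ghost selection in higher-rank and full-rank RNNs

We return to the delayed-activation task with general $K$ and $\phi$. In higher dimensions, delays can also arise from saddles and limit cycles. Like the reduction in [4], our result concerns transversally stable bottlenecks, but we allow any finite number of them and any degree of flatness. In Eq. (4), a closed ghost has a unique outgoing orbit, which starts along $\{y=0,\ z>0\}$.

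**Definition (Ghost chain).** Weights form a *ghost chain* if they have distinct closed ghosts $p_1,\dots,p_k$ with the following properties:

1. The trajectory from $\kappa=0$ converges to $p_1$, and the outgoing orbit of $p_j$ converges to $p_{j+1}$ for $j<k$.
2. These orbits and all the $p_j$ lie strictly below the threshold.
3. The outgoing orbit of $p_k$ reaches the threshold, and first does so transversally.

**Theorem 3.** *Consider Eq. (1) with any rank, width, and $C^\infty$ activation. For almost every responsive initialization, the following holds. If the learning path lands at a ghost chain, then the chain consists of one quadratic closed ghost, and $\alpha^*(T)$ obeys Eq. (8). Here $\chi=1/2$ if the limiting trajectory lies in the strong stable manifold of the ghost, and $\chi=1$ otherwise.*

*Proof.* Fix a ghost chain $\theta^*$. We first show that the selection principle applies in a small ball $U$ around it.

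*Step 1: passage through one box.* Around each $p_j$, take a box $|z|,|y|\le\delta$ in the coordinates (4). Make the boxes disjoint and below the threshold. After a linear change of $y$, and for small $\delta$ and $U$, we may assume that:

- the symmetric parts of $A$ and $\partial_y(Ay)$ are at most $-\nu I$, for some $\nu>0$;
- $|g_z|\le\epsilon$, with $\epsilon/\nu$ as small as we wish;
- $g(\cdot,\theta^*)$ vanishes only at $0$, and $g(\pm\delta,\theta)\ge c$.

A trajectory starting inside the box at $(z_0,y_0)$ can leave only through $z=\delta$. It does so exactly when $g>0$ on $[z_0,\delta]$, after the time $d=\int_{z_0}^\delta dz/g$. Let $Y(z_0,y_0,\theta)$ be its exit value of $y$, and put $Y=0$ if it never exits. We claim that $Y$ is $C^2$.

Consider derivatives of order at most two with respect to $(z_0,y_0,\theta)$. In the following estimates, the constants in exponents are absolute. By Gronwall's inequality, the derivatives of $z(t)$ are $O(\exp(C\epsilon t))$. Implicit differentiation of $z(d)=\delta$ then bounds those of $d$ by $O(\exp(C\epsilon d))$.

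The variational equations for $y$ contract at rate $\nu$. Because $Ay$ vanishes at $y=0$, each of their forcing terms contains a factor of $y$ or of a lower-order derivative of $y$. By induction, $y(t)$ and its derivatives are $O(\exp[(-\nu+C\epsilon)t])$. Equation (4) gives the same bound for derivatives involving $t$.

For small $\epsilon$, the chain rule now bounds $Y$ and its first two derivatives by $O(\exp(-\nu d/2))$. They therefore tend to zero at the boundary of the open set $\{d<\infty\}$, where $d\to\infty$. The mean value theorem shows that the extension by zero is $C^2$, proving the claim.

*Step 2: joining the boxes.* Choose a fixed time after which the trajectory from $0$ at $\theta^*$ remains inside box 1. Flowing for this time defines an entry point $(z_1(\theta),y_1(\theta))$ for all $\theta\in U$.

Given the entry point of box $j$, start from $(\delta,Y_j(z_j,y_j,\theta))$ and flow for another fixed time, chosen in the same way, to define the entry point of box $j+1$. This is possible for small $U$, because at $\theta^*$ we have $Y_j=0$ and are following the outgoing orbit of $p_j$. After the last box, flow to the transversal threshold crossing.

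By Step 1, all entry points are $C^2$ in $\theta$, as is the total duration $R(\theta)>0$ of the connecting legs. Define $F_j$ by Eq. (9) on the interval $[z_j(\theta),\delta]$. Then $\theta\in U$ is responsive exactly when every $F_j$ is positive, since otherwise the trajectory is trapped in a box. For responsive weights,

$$D(\theta)=R(\theta)+\sum_{j=1}^k\int_0^1\frac{du}{F_j(u,\theta)}. \tag{17}$$

The term $R$ corresponds to one more unit interval with $F=1/R$. At $\theta^*$, every zero of $F_j$ is a fold, where $\nabla F_j\ne0$ by Lemma 1. After shrinking $U$, the gradient is nonzero at all zeros. Thus the selection principle applies.

*Step 3: the landing point.* Almost every path avoids landing in the thin subset of $U$ given by Lemma 1. Suppose such a path lands at a ghost chain $\theta_\infty\in U$, which need not equal $\theta^*$. As a limit of responsive weights, $\theta_\infty$ has all $F_j\ge0$.

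Its trajectory from $0$ converges to the first zero of the $F_j$. The outgoing orbit then follows $y=0$, either to the next zero or to the exit point $(\delta,0)$, which agrees with our convention $Y_j=0$. By induction, the closed ghosts of the chain are exactly the zeros of the $F_j$.

These zeros are folds. By Lemma 1 there is therefore only one, and it is quadratic. All other terms of Eq. (17) are $C^2$ near $\theta_\infty$, so Lemma 3 gives Eq. (8). The case $\chi=1/2$ means that the entry point has the same $z$-coordinate as the ghost, and this level set of $z$ is its local strong stable manifold.

Countably many balls $U$ cover all ghost chains, which completes the proof. ∎

## V. Discussion

### A. Why does a second cue change the outcome?

The gradient of a delay concentrates on its tightest bottleneck. When the response is too early, training tightens that bottleneck further and amplifies its lead. Equation (12) expresses this geometrically: learning paths cannot crowd into the corners where several bottlenecks close together.

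With two cues, the Go gradient can act with the opposite sign. Learning the NoGo delay presses the Go bottlenecks toward closure, and the Go error responds by reopening the tightest one. This equalizes them. The ghosts then play the role of active constraints, with multipliers $\mu_j$. A ghost's gradient scales as the cube of its dwell time, which explains the cube roots in Eq. (14).

Both effects have relatives in optimization. Step 2 of the selection principle adapts the nonexpansiveness of descent between convex level sets, known from Sharafutdinov's retraction and Moreau's sweeping process [12,13]; see also [14]. The delay of an RNN need not be convex in the weights, and the volume estimate of Step 1 controls the resulting error. The second phase of Theorem 2 parallels the identification of active constraints by projected gradient methods [15].

### B. Scope of the results

All three theorems concern gradient flow with a hard threshold. The quantity $\alpha^*$ is the one-step threshold of [4], evaluated at the solution that this flow finds. We make no claim about the solutions reached with finite steps, noise, or finite output confidence.

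Theorem 3 does not assert that higher-rank training converges to a ghost chain. It shows that, when it does, additional rank almost surely leaves the exponent $4$ unchanged. Theorem 2 gives chains positive probability under any initialization with an everywhere positive density, but does not estimate that probability.

### C. Outlook

It remains open how the ghost and the stall divide the probability under standard initializations, and whether interference among many cues can also select nonquadratic ghosts. Theorem 2 suggests a test for trained networks that contain a ghost channel. One can regress the gradient of another cue's scale parameter on the gradients of the channel's scale parameters, and compare the cube roots of the coefficients with the observed dwell times.

## Appendix: Constructing networks with interference

Choose $p_0\in(-1,-\kappa_0)$ and distinct $p_1,\dots,p_k\in(\kappa_0,1)$. Choose a smooth field $\tilde f$ on $[-1,1]$ whose outward speed is positive on the two task intervals except for quadratic zeros at these points. Give them curvatures $\beta_0=1/(2k^3)$ and $\beta_j=1$ for $j\ge1$, where $\beta_j=v''(p_j)/2$.

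Finite sums of tanh neurons are dense in $C^2[-1,1]$ [16]. A dense linear subspace remains dense after finitely many continuous linear constraints are imposed. We can therefore approximate $\tilde f+\kappa$ in $C^2$ while matching its values and first derivatives at all the $p_j$. A sufficiently close approximation gives an RNN with the same zeros and signs on the task intervals, and with curvatures within one percent of the chosen ones.

We now add neurons that leave $f$ unchanged. For a large integer $L$ and a large slope $h$, add:

- $L$ neurons with $(m,n,b)=(h,0,0)$;
- for each $j=0,\dots,k$, two neurons with $m=h$, $b=-hp_j$, and $n=\pm\sqrt{L/(2+2p_j^2)}$.

Consider the Gram matrix $G_{ij}=\nabla v(p_i)\cdot\nabla v(p_j)$. For a neuron of the first kind, the only nonzero derivative is $\partial_nv(p_i)=\tanh(h|p_i|)$, which tends to $1$. For a neuron of the $j$th pair, $|\partial_nf|\le1$ and

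$$(\partial_m,\partial_b)f(p_i)=n\operatorname{sech}^2(h(p_i-p_j))\,(p_i,1).$$

The original neurons contribute a fixed matrix. Hence, as $L,h\to\infty$,

$$G/L\to I+\mathbf 1\mathbf 1^\top.$$

Since $e_j=\beta_j\nabla v(p_j)$, condition 1 holds for large $L$ and $h$. Solving the normal equations gives $\mu_j\to\beta_0/((k+1)\beta_j)>0$, which is condition 2. Finally,

$$k^3|e_0|\sim k^3\beta_0\sqrt{2L}<0.72\sqrt L,\qquad\sigma\ge(0.99-o(1))\sqrt L,$$

which is condition 3. Adding neurons whose weights are all zero gives every larger width. ∎
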